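# A short proof of the Ek–Forsgren theorem on limited-memory quasi-Newton methods for minimizing a quadratic function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ek and Forsgren have characterized a class of limited-memory Hessian approximations that, under exact linesearch on a strictly convex quadratic function, produce multiples of the preconditioned conjugate gradient directions. We give a short proof of their theorem that starts from the defining recurrences and quotes no result on conjugate gradient or quasi-Newton methods. It consists of one induction and one matrix-vector identity. The identity covers both the rank-two and the rank-one member of the class. In an appendix we use it to show that the class also contains the limited-memory BFGS matrices.

**Keywords:** preconditioned conjugate gradients, quasi-Newton method, limited memory, exact linesearch, product form.

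## 1. Introduction

The setting of this note is the quadratic problem

$$
\min_{x\in\mathbb R^n}\ \tfrac12x^THx+c^Tx, \tag{QP}
$$

where $H=H^T\succ0$. An exact linesearch method whose directions are nonzero multiples of those of the method of preconditioned conjugate gradients (PCG) visits the same points as PCG, and so solves (QP) in at most $n$ steps. The main theorem of Ek and Forsgren [5, Theorem 4.4] describes a class of limited-memory quasi-Newton matrices with this property and exhibits two of its members. Our purpose is to simplify the proof of that theorem, including the statements about the two members.

The proof in [5], which is the only proof of the full theorem known to us, draws on two sources. The first is the orthogonality of the PCG gradients. It is quoted, and then combined with an expansion of the PCG direction in all earlier gradients to obtain a lemma on that direction. The second is a characterization by Forsgren and Odland [7, Proposition 4], which passes from the quasi-Newton matrix to an auxiliary matrix by an invertible congruence. The first member of the class comes from this congruence. The second involves a singular matrix and receives a separate argument.

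We instead obtain the one relation that is needed directly from the recurrences. We then write both members in the form $C^TB_0C$, where $B_0$ is the preconditioner and $C$ is allowed to be singular. All that matters is that $C$ maps the PCG direction to the preconditioned steepest-descent direction and that $C^T$ fixes the gradient. The expansion, the inverse of $C$ and the auxiliary matrix are then unnecessary, and a single calculation serves both members.

The ingredients have a long history. The relations in our induction are due to Hestenes and Stiefel [8, Section 5]. The constant inner products that drive it are also central to [5, Lemma 2.1] and to the derivation of conjugate gradients in [6]. Product forms of quasi-Newton updates go back to Brodlie, Gourlay and Greenstadt [3]. For one invertible matrix $C$, the two mapping properties above appear in [7]; see also Kolda, O'Leary and Nazareth [9]. The rank-one member includes the memoryless BFGS method of Shanno [11]. Ansari-Önnestam and Forsgren [1, Section 4] treat related projection matrices by direct multiplication, taking conjugacy as known. Our contribution is the common treatment of the two members and the shorter argument that results.

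Section 2 defines the methods and contains the induction. The theorem is stated and proved in Section 3, and Section 4 concludes. The appendix, which the proof does not use, concerns limited-memory BFGS.

### 1.1 Notation

We write $\mathcal N(M)$ for the nullspace of $M$. For symmetric $M$, the relations $M\succ0$ and $M\succeq0$ mean positive definite and positive semidefinite. A starting point $x_0$ and a symmetric matrix $B_0\succ0$ are fixed. For iterates $x_i$ we put

$$
g_i=Hx_i+c,\qquad y_i=g_{i+1}-g_i,\qquad \gamma_i=g_i^TB_0^{-1}g_i .
$$

## 2. Background

### 2.1 Background on exact linesearch and quasi-Newton methods

As long as $g_k\ne0$, an exact linesearch method chooses a direction $p_k\neq0$ and sets

$$
x_{k+1}=x_k+\alpha_kp_k,\qquad \alpha_k=-\frac{g_k^Tp_k}{p_k^THp_k}. \tag{1}
$$

Consequently

$$
y_k=\alpha_kHp_k,\qquad g_{k+1}^Tp_k=0. \tag{2}
$$

Multiplying $p_k$ by a nonzero scalar leaves $x_{k+1}$ unchanged. A quasi-Newton method takes $p_k$ to be the solution of $B_kp_k=-g_k$ for some Hessian approximation $B_k$.

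### 2.2 Background on conjugate gradients

PCG is the method (1) with $p_k=d_k$, where

$$
d_0=-B_0^{-1}g_0,\qquad d_k=-B_0^{-1}g_k+\frac{\gamma_k}{\gamma_{k-1}}\,d_{k-1}\quad(k\ge1). \tag{3}
$$

The vector $d_k$ is called $p_k^{PCG}$ in [5]. By (2) and (3),

$$
g_k^Td_k=-\gamma_k, \tag{4}
$$

so $d_k\ne0$ and $\alpha_k>0$ whenever $g_k\neq0$. Let $r$ be the number of steps that PCG takes before the gradient vanishes. The following lemma is the classical conjugacy of the directions [8].

**Lemma 2.1.** *For PCG, $y_i^Td_j=0$ whenever $i,j<r$ and $i\ne j$.*

*Proof.* Since $y_i$ is a positive multiple of $Hd_i$, the claims for $(i,j)$ and $(j,i)$ are equivalent. Let $1\le k<r$ and assume the claim for indices less than $k$, which is vacuous for $k=1$. For $j<k$, the sequence $g_0^Td_j,\dots,g_k^Td_j$ then changes only from index $j$ to index $j+1$. Hence, by (4) and (2),

$$
g_i^Td_j=\begin{cases}-\gamma_j,& 0\le i\le j,\\ 0,& j<i\le k.\end{cases} \tag{5}
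$$

In particular $g_k$ is orthogonal to $d_0,\dots,d_{k-1}$, whose span contains $B_0^{-1}g_i$ for every $i<k$ by (3). Thus, for $i<k$,

$$
g_i^Td_k=-g_k^TB_0^{-1}g_i+\frac{\gamma_k}{\gamma_{k-1}}\,g_i^Td_{k-1}=0-\gamma_k .
$$

By (4), the value for $i=k$ is also $-\gamma_k$. Taking differences gives $y_i^Td_k=0$ for $i<k$. ∎

Nonzero $H$-conjugate vectors are linearly independent, so $r\le n$.

## 3. Limited-memory Hessian approximations

The approximations of [5] have the form

$$
B_k=B_0+V_k+V_k^\rho,\qquad V_k^\rho=\sum_{i=0}^{k-1}\rho_i^{(k)}y_iy_i^T. \tag{6}
$$

Memory is limited by setting coefficients $\rho_i^{(k)}$ to zero. The trivial intersection of nullspaces, written $\emptyset$ in [5], is written $\{0\}$ below.

**Theorem 3.1** (Ek and Forsgren). *Let $1\le k<r$, and suppose that the method (1) has used the directions $p_i=\delta_id_i$, with $\delta_i\ne0$, for $i=0,\dots,k-1$. Let $B_k$ be given by (6), with $V_k$ symmetric and all $\rho_i^{(k)}\ge0$, and let $p_k$ satisfy $B_kp_k=-g_k$.*

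*(a) Suppose that*

$$
B_0+V_k\succeq0,\qquad \mathcal N(B_0+V_k)\cap\mathcal N(V_k^\rho)=\{0\}. \tag{7}
$$

*Then $B_k\succ0$. Moreover, for $\delta_k\ne0$, the equality $p_k=\delta_kd_k$ is equivalent to*

$$
V_k\left(B_0^{-1}g_k+\frac{g_k^TB_0^{-1}g_k}{g_{k-1}^Tp_{k-1}}\,p_{k-1}\right)
=\left(\frac1{\delta_k}-1\right)g_k-\frac{g_k^TB_0^{-1}g_k}{g_{k-1}^Tp_{k-1}}\,B_0p_{k-1}. \tag{8}
$$

*(b) Each of the following choices satisfies (7), and satisfies (8) with $\delta_k=1$:*

$$
V_k=C_k^TB_0C_k-B_0,\qquad\text{where } C_k=I-\frac{p_{k-1}g_k^T}{g_{k-1}^Tp_{k-1}}; \tag{9}
$$

$$
V_k=-\frac{B_0p_{k-1}p_{k-1}^TB_0}{p_{k-1}^TB_0p_{k-1}},\qquad\text{with }\rho_{k-1}^{(k)}>0. \tag{10}
$$

*Proof.* Write $g=g_k$ and $p=p_{k-1}$. The iterates $x_0,\dots,x_k$ are those of PCG, so $g^Tp=0$ and $g_{k-1}^Tp=-\delta_{k-1}\gamma_{k-1}\ne0$. Put

$$
t=\frac{\gamma_k}{g_{k-1}^Tp},\qquad z=B_0^{-1}g+tp .
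$$

Then $z=-d_k$ by (3), and therefore $V_k^\rho z=0$ by Lemma 2.1.

(a) The matrix $B_k$ is a sum of two positive semidefinite matrices with no common nonzero null vector, so $B_k\succ0$. Hence $p_k=\delta_kd_k$ if and only if $B_kz=g/\delta_k$, that is,

$$
(B_0+V_k)z=g/\delta_k. \tag{11}
$$

Subtracting $B_0z=g+tB_0p$ shows that (11) and (8) are the same equation.

(b) For both choices, $B_0+V_k=C^TB_0C\succeq0$ with $C=I-pw^T$, where

$$
w=\frac{g}{g_{k-1}^Tp}\ \text{ for (9)},\qquad w=\frac{B_0p}{p^TB_0p}\ \text{ for (10)}.
$$

(For (10), $p^TB_0C=0$, so $C^TB_0C=B_0C$.) In either case $g^Tp=0$ gives $w^Tz=t$ and $C^Tg=g$. Therefore

$$
C^TB_0Cz=C^TB_0(z-tp)=C^Tg=g, \tag{12}
$$

which is (11) with $\delta_k=1$.

Finally, $\mathcal N(C^TB_0C)=\mathcal N(C)$ contains only multiples of $p$, so it remains to see that $p$ is not a common null vector. For (9), $Cp=p\neq0$. For (10), Lemma 2.1 gives $p^TV_k^\rho p=\rho_{k-1}^{(k)}(g_{k-1}^Tp)^2>0$. ∎

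The lemma asks for no more than the theorem asserts. To see this, apply the theorem to (9) twice, first with every $\rho_i^{(k)}=0$ and then with every $\rho_i^{(k)}=1$. Both matrices map $d_k$ to $-g_k$. Subtracting and multiplying by $d_k^T$ gives $\sum_{i<k}(y_i^Td_k)^2=0$, which is Lemma 2.1. Every proof of the theorem therefore yields the lemma as well.

## 4. Conclusion

We have proved the theorem of Ek and Forsgren from the recurrences (1) and (3). By conjugacy, $V_k^\rho$ annihilates the PCG direction, and condition (8) is then the quasi-Newton equation for that direction with its terms rearranged. The two explicit members of the class are an invertible and a singular instance of the identity (12).

## Appendix

On (QP), limited-memory BFGS with exact linesearch and a fixed initial matrix is known to reproduce PCG; see [9, 10] and [2, Theorem 4.1]. Bourhis et al. [2, Section 1] remark that the results of [5] do not appear to cover this method. The identity (12) shows that its matrices do belong to the class of Theorem 3.1.

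With $s_j=\alpha_jp_j$, the BFGS update of a matrix $B$ by the pair $(s_j,y_j)$ is

$$
B-\frac{Bp_jp_j^TB}{p_j^TBp_j}+\frac{y_jy_j^T}{y_j^Ts_j}. \tag{A.1}
$$

The closed form for repeated updates given below is the compact representation of Byrd, Nocedal and Schnabel [4], specialized to conjugate directions; compare also [1, Lemma 4.1]. We include its proof.

**Proposition A.1.** *In the setting of Theorem 3.1, let $J\subseteq\{0,\dots,k-1\}$ contain $k-1$, let $P$ have the columns $p_j$, $j\in J$, and let $\rho_j^{(k)}>0$ for $j\in J$. Then*

$$
V_k=-B_0P(P^TB_0P)^{-1}P^TB_0
$$

*satisfies (7), and satisfies (8) with $\delta_k=1$. If $\rho_j^{(k)}=1/(y_j^Ts_j)$ for $j\in J$ and $\rho_j^{(k)}=0$ otherwise, then $B_k$ is the matrix obtained from $B_0$ by BFGS updates with the pairs $(s_j,y_j)$, $j\in J$.*

*Proof.* We keep the notation $g$, $p$, $z$. The columns of $P$ are independent by conjugacy, and $P^Tg=0$ by (5). The projection $C=I-P(P^TB_0P)^{-1}P^TB_0$ satisfies

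$$
B_0+V_k=C^TB_0C,\qquad Cp=0,\qquad Cz=B_0^{-1}g,\qquad C^Tg=g.
$$

Thus (12) holds, which gives (8) with $\delta_k=1$. A nonzero null vector of $C$ has the form $x=\sum_{j\in J}\xi_jp_j$, and Lemma 2.1 gives

$$
x^TV_k^\rho x=\sum_{j\in J}\rho_j^{(k)}\xi_j^2\,(y_j^Tp_j)^2>0,
$$

because $y_j^Tp_j=\delta_j\gamma_j\ne0$. This proves (7).

For $K\subseteq J$, let $A_K$ be the symmetric matrix defined by

$$
x^TA_Kx=\min\bigl\{(x+u)^TB_0(x+u):\ u\in\operatorname{span}\{p_i:i\in K\}\bigr\}.
$$

Then $A_\emptyset=B_0$ and $A_J=B_0+V_k$. For $j\in J\setminus K$, independence gives $p_j^TA_Kp_j>0$, and minimizing also along $p_j$ gives

$$
A_{K\cup\{j\}}=A_K-\frac{A_Kp_jp_j^TA_K}{p_j^TA_Kp_j}.
$$

If $B=A_K+\sum_{i\in K}y_iy_i^T/(y_i^Ts_i)$, then $Bp_j=A_Kp_j$ by Lemma 2.1. The update (A.1) therefore produces the same expression with $K\cup\{j\}$ in place of $K$. Induction from $K=\emptyset$ finishes the proof. ∎

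Limited-memory BFGS with memory $m\geq1$ corresponds to $J=\{\max(0,k-m),\dots,k-1\}$.
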